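# Uniform Concentration of the Hypergeometric Distribution: An Asymptotically Sharp VC Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the largest hypergeometric deviation over a class of sets by an explicit integral of the VC entropy of the class. For every concave entropy profile with finite integral, the resulting mean and tail exponent are best possible, in the limit where first the sample and then the entropy grow. For VC dimension $d$ and $n_1$ independent observations, the mean one-sided uniform deviation is consequently at most $2.6\sqrt{d/n_1}$, and at most $(1.4972+o(1))\sqrt{d/n_1}$ as $n_1/d\to\infty$. No constant below 1 is possible.

---

Learning theory needs the hypergeometric variable $K(n_1,n,m)$ to concentrate for many sets of defectives at once, one set for each hypothesis. The classical argument (Vapnik & Chervonenkis, 1971; Vapnik, 1998, Theorem 4.1) multiplies the tail bound for one set by the number of sets that the class induces on the $n$ training and ghost points. Serfling (Serfling, 1974) and Hush and Scovel (Hush & Scovel, 2003) bound the single tail for general $n$, and the choice of $n$ is exploited in (Devroye, 1982; Leboeuf, LeBlanc, & Marchand, 2021). However, the union bound loses an unbounded factor, however good the single tail is. Chaining (Dudley, 1978; Talagrand, 1994; Haussler, 1995) removes this loss for VC classes, but with large or unspecified constants. Neither method determines how much uniform convergence a given VC entropy guarantees. Here we determine it asymptotically, for the mean and for the whole upper tail.

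Let $\mathcal A$ be a nonempty class of subsets of $\{1,\dots,n\}$, and let $S$ be a uniformly random subset of size $n_1$, where $1\le n_1<n$. Then $K_A=|A\cap S|$ has the law $K(n_1,n,|A|)$. Put

$$n_2=n-n_1,\qquad v=\frac{n_1n_2}{n},\qquad D=\max_{A\in\mathcal A}\big(K_A-E(K_A)\big).$$

For an integer $0\le t\le n$, the *VC entropy* $H(t)$ is the average of $\ln|\{A\cap T:A\in\mathcal A\}|$ over the subsets $T$ of size $t$. We interpolate linearly and set $H(t)=H(n)$ for $t>n$. Define

$$J_H=\frac1{\sqrt{32\ln2}}\int_0^\infty\frac{H(t)}{t^{3/2}}\,dt,\qquad \Lambda_H(\lambda)=\int_0^1H\Big(\frac{\lambda^2}{8u^2\ln 2}\Big)du,$$

$$R_H(\gamma)=\sup_{\lambda\ge0}\Big(\lambda\gamma-\frac{\lambda^2}8-\Lambda_H(\lambda)\Big).$$

The same notation applies to any nonnegative function in place of $H$. Our main result is the following.

**Theorem 0.1.** *Let $L=\ln\max(2,|\mathcal A|)$, let $0<\eta\le1/4$, and put*

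$$Z=\frac{D-6L/\eta}{(1+\eta)(\sqrt v+1)}.$$

*Then for all $\lambda>0$*

$$\ln E\,e^{\lambda Z}\le\frac{\lambda^2}8+\Lambda_H(\lambda),\tag{1}$$

*and consequently, for all $\gamma\geq 0$,*

$$\mathcal P(Z\ge\gamma)\le e^{-R_H(\gamma)}\qquad\text{and}\qquad E(Z)\le J_H.\tag{2}$$

*If every set in $\mathcal A$ has at most $m$ elements and $\lambda\le\eta\sqrt v/5$, then $\lambda^2/8$ in (1) may be replaced by $\lambda^2m/(2n)$. Moreover, with no additive term,*

$$E(D)\le\sqrt{\frac\pi8}\;\frac{n+1}{\sqrt n}\,J_H.\tag{3}$$

Lower deviations obey the same bounds, apart from the refinement involving $m$, since taking complements preserves $H$.

The next theorem shows that neither bound in (2) can be improved in the limit of large entropy. Note that $H(t)\le k\varphi(t/k)$ implies $J_H\le\sqrt k\,J_\varphi$ and $R_H(\gamma\sqrt k)\ge kR_\varphi(\gamma)$.

**Theorem 0.2.** *Let $\varphi$ be concave on $[0,\infty)$, with $0\le\varphi(t)\le t\ln2$ and $J_\varphi<\infty$. Let $\gamma\ge0$ and $\delta>0$. For every large $k$ there is a class on a finite population with the following properties. When each item is replaced by any number $N\geq 1$ of copies, $H(t)\le k\varphi(t/k)$ for all $t$. As $N\to\infty$, with any sample sizes such that $v\to\infty$,*

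$$(J_\varphi-\delta)\sqrt k\ \le\ \lim\frac{E(D)}{\sqrt v}\ \le\ J_\varphi\sqrt k$$

*and*

$$e^{-k(R_\varphi(\gamma)+\delta)}\ \le\ \lim\mathcal P\big(D\ge\gamma\sqrt{kv}\big)\ \le\ e^{-kR_\varphi(\gamma)}.$$

Suitable choices of the ghost sample size give bounds for independent sampling.

**Theorem 0.3.** *Let $\mathcal A$ be a countable class of measurable sets of VC dimension at most $d$, where $d\ge1$. Let $P_{n_1}$ be the empirical measure of $n_1$ independent observations from $P$, and put*

$$\Delta=\sup_{A\in\mathcal A}\big(P_{n_1}(A)-P(A)\big),\qquad c_0=\sqrt{2/\ln2}\,\ln(1+\sqrt2)<1.4972.$$

*For every $n_1$ we have $E(\Delta)\le2.6\sqrt{d/n_1}$. There are absolute constants $C$ and $r_0$ such that, if $r=n_1/d\ge r_0$ and $\epsilon=Cr^{-1/4}\sqrt{\ln r}$, then*

$$E(\Delta)\le(c_0+\epsilon)\sqrt{d/n_1}\tag{4}$$

*and, for all $\gamma\ge\sqrt d$,*

$$\mathcal P\big(\sqrt{n_1}\,\Delta\ge(1+\epsilon)\gamma\big)\le\Big(\frac{58\gamma^2}d\Big)^de^{-2\gamma^2}.\tag{5}$$

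*In (4), $c_0$ cannot be replaced by a number smaller than 1.*

We compare these results with earlier ones before proving them. For a single set, $H=0$ and $R_H(\gamma)=2\gamma^2$. Since $1/v=1/n_1+1/n_2$, this is asymptotically the first of the two rates in (Hush & Scovel, 2003). The refinement for sets of size at most $m$ is the counterpart of their second rate.

For a class, the union bound multiplies $e^{-2\gamma^2}$ by $e^{H(n)}$. Taking $\lambda=4\gamma$ in (1) gives instead

$$\mathcal P(Z\ge\gamma)\le\exp\Big(\int_0^1H\Big(\frac{2\gamma^2}{u^2\ln2}\Big)du-2\gamma^2\Big).$$

Thus the entropy is evaluated mainly at sample sizes of order $\gamma^2$, however large $n$ is. The value $H(n)$ appears separately only in the shift $6L/\eta$, which is negligible when $L=o(\sqrt v)$.

For VC dimension $d$, the complexity term in Vapnik's bound is $\sqrt{d\ln(2en_1/d)/n_1}$. This exceeds $2.6\sqrt{d/n_1}$ as soon as $n_1\ge160d$. By the bounded difference inequality (McDiarmid, 1998), our bound holds with probability $1-\delta$ after adding $\sqrt{\ln(1/\delta)/(2n_1)}$. Constants from chaining are much larger. For example, the Rademacher bound used in (Dughmi, Kalayci, & York, 2024) leads to a rate of $16\sqrt{d/n}$. Talagrand (Talagrand, 1994) proved a bound of the form (5), with $\epsilon=0$ and a further factor of order $1/\gamma$, but with an unspecified constant in place of 58.

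By Theorem 0.2, $c_0$ is the best constant that follows from the entropy bound (12) below, which is Sauer's lemma. We do not determine the best constant for VC dimension itself. It lies between 1 and $c_0$.

The proof of Theorem 0.1 uses no chaining. Its first step bounds a Gaussian maximum by an average of mutual informations. Related bounds, up to constant factors, appear in (Asadi, Abbe, & Verdú, 2018; Mourtada, 2023; Liu, 2025; Zadik, 2026). We obtain the exact constant from a known inequality for the heat flow. The second step is the standard argument that the "more capable" ordering of channels (Körner & Marton, 1977) passes to products. The third is Lindeberg's replacement method for a smoothed maximum, as in (Chatterjee, 2005).

*Proof of Theorem 0.1.* Let $g$ be a standard normal vector in $\mathbb R^n$, independent of the other variables unless stated otherwise. Write $h$ for differential entropy and $I$ for mutual information.

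We first show that for every finite nonempty $\Gamma\subset\mathbb R^n$ there is a random vector $V$ with values in $\Gamma$ such that

$$\ln E\max_{y\in\Gamma}e^{\langle g,y\rangle-|y|^2/2}\le\int_0^1I(V;V+ug)\,du.\tag{6}$$

We use the evolution variational inequality for the heat flow (Ambrosio, Gigli, & Savaré, 2008, Chapter 11). Let $W_2$ be the quadratic Wasserstein distance between laws. If $V$ and $Y$ have finite second moments and $h(Y)$ is finite, then for almost every $t>0$

$$\frac d{dt}W_2^2(V+\sqrt t\,g,\,Y)\le h(V+\sqrt t\,g)-h(Y).\tag{7}$$

Denote the expectation in (6) by $\Omega$. Let $X$ have the probability density

$$(2\pi)^{-n/2}\,\Omega^{-1}\max_{y\in\Gamma}e^{-|x-y|^2/2},$$

and let $V$ be the point of $\Gamma$ nearest to $X$. Then

$$h(X)=\frac n2\ln2\pi+\ln\Omega+\frac12E|X-V|^2,$$

$$h(V+ug)=\frac n2\ln(2\pi eu^2)+I(V;V+ug).$$

Let $Q(t)$ be the largest expected inner product over all couplings of the laws of $X$ and $V+\sqrt t\,g$. By the Cauchy–Schwarz inequality, $u\mapsto Q(u^2)$ is Lipschitz on $[0,1]$. For $a>0$,

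$$W_2^2(V+\sqrt t\,g,\,aX)=E|V|^2+nt+a^2E|X|^2-2aQ(t),$$

so (7) gives

$$n-2aQ'(t)\le h(V+\sqrt t\,g)-h(X)-n\ln a.$$

For almost every $t$ this holds for all rational $a>0$, and hence for all $a>0$. Taking $a=\sqrt t=u$ we obtain

$$\ln\Omega\le I(V;V+ug)+\frac d{du}Q(u^2)-\frac n2-\frac12E|X-V|^2.$$

Now $Q(0)\ge E\langle X,V\rangle$ and $Q(1)\le\frac12(E|X|^2+E|V|^2+n)$. Therefore

$$Q(1)-Q(0)\le\frac n2+\frac12E|X-V|^2,$$

and integration over $0<u<1$ proves (6).

Next we show that, for every random member $A$ of $\mathcal A$ and every $\beta>0$,

$$I\Big(A;\frac\beta{\sqrt n}1_A+g\Big)\le H(t),\qquad t=\frac{\beta^2}{8\ln2}.\tag{8}$$

For $t\ge n$ this is clear, since $H(t)=\ln|\mathcal A|$. Let $t<n$, and write $a_i=1_A(i)$ and $Y_i=\beta a_i/\sqrt n+g_i$. Independently for each $i$, let $U_i$ equal $a_i$ with probability $t/n$ and an erasure symbol otherwise. Put $O_i=(Y_1,\dots,Y_{i-1},U_{i+1},\dots,U_n)$. Replacing $U_i$ by $Y_i$ one coordinate at a time, the chain rule gives

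$$I(A;Y)-I(A;U)=\sum_{i=1}^n\big(I(a_i;Y_i\mid O_i)-I(a_i;U_i\mid O_i)\big).$$

Fix a value of $O_i$, and let $\rho$ be the conditional probability that $a_i=1$. The second information equals $(t/n)h_b(\rho)$, where $h_b$ is the binary entropy. Since the normal law maximizes entropy at a given variance, the first is at most

$$\frac{\beta^2}{2n}\rho(1-\rho)=\frac tn\,4\rho(1-\rho)\ln2.$$

With $x=1-2\rho$ we have

$$\ln2-h_b(\rho)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le x^2\ln2,$$

that is, $4\rho(1-\rho)\ln2\le h_b(\rho)$. Hence $I(A;Y)\le I(A;U)$.

Let $f(j)$ be the average, over sets $T$ of size $j$, of the Shannon entropy of $A\cap T$, interpolated linearly. Then $f\le H$, and $f$ is concave because conditioning reduces entropy. If $B$ is binomial with parameters $n$ and $t/n$, then $I(A;U)=Ef(B)\le f(t)\le H(t)$. This proves (8).

Let $c_A=1_A-w\mathbf 1$, where $w=1/2$, and put $\sigma^2=1/4$. For the refinement involving $m$, take instead $w=0$ and $\sigma^2=m/n$. In both cases $|c_A|^2\le n\sigma^2$. Put $G=\max_A\langle g,c_A\rangle/\sqrt n$. Applying (6) to $\Gamma=\{\lambda c_A/\sqrt n\}$, and then (8) with $\beta=\lambda/u$, gives

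$$\ln E\,e^{\lambda G}\le\frac{\lambda^2\sigma^2}2+\Lambda_H(\lambda).\tag{9}$$

A change of variable shows that

$$\Lambda_H(\lambda)=\frac\lambda{\sqrt{32\ln2}}\int_{\lambda^2/(8\ln2)}^\infty\frac{H(t)}{t^{3/2}}\,dt\le\lambda J_H.\tag{10}$$

Dividing (9) by $\lambda$ and letting $\lambda\to0$ gives $E(G)\le J_H$.

We now pass from $G$ to $D$. Put $p=n_1/n$, $q=1-p$ and $\chi=1_S-p\mathbf1$. Then $v=npq$ and $D=\max_A\langle\chi,c_A\rangle$, and $D\le n_1q=v$. If $v<16$, then $D<24\ln2\le6L/\eta$, so $Z<0$ and (1) and its refinement are trivial. Assume $v\ge16$, and put

$$\theta=\frac{\sqrt v}{\sqrt v+1},\qquad b=\frac{\ln(1+\eta)}4,\qquad \ell=\frac\lambda{(1+\eta)\sqrt v}.$$

Then $\theta\ge4/5$ and $b\ge7\eta/32$, so $1/b\le6\theta/\eta$. Since $\lambda Z=\ell\theta(D-6L/\eta)$, it suffices to prove

$$\ln E\,e^{\ell\theta D}\le\frac{\ell L}b+\frac{\lambda^2\sigma^2}2+\Lambda_H(\lambda).\tag{11}$$

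Suppose first that $\ell>b$. This does not occur when $\lambda\le\eta\sqrt v/5$, so we may take $\sigma^2=1/4$. Serfling's bound (Serfling, 1974) states that for $z>0$

$$\ln E\,e^{z(K_A-E(K_A))}\le\frac{z^2n_1(n_2+1)}{8n}.$$

Since $\theta^2n_1(n_2+1)/n\le\theta^2(v+1)\le v$, summing over $A$ gives $\ln E\,e^{\ell\theta D}\le L+\lambda^2/8$. This implies (11).

Now let $\ell\le b$, and consider the convex functions

$$M(x)=\frac1b\ln\sum_Ae^{b\langle x,c_A\rangle},\qquad F(x)=e^{\ell M(x)}.$$

Note that $0\le M(x)-\max_A\langle x,c_A\rangle\le L/b$.

Realize $S$ as the first $n_1$ items in a random ordering. Let $S'$ consist of the first $B$ items, where now $B$ is an independent binomial variable with parameters $n$ and $p$. Then $\xi=1_{S'}-p\mathbf1$ has independent centered Bernoulli coordinates. Put

$$\kappa=E(B-n_1)_+=E(n_1-B)_+\le\sqrt v/2.$$

Given $S$, an item lies in $S'$ with probability $1-\kappa/n_1$ if it is in $S$, and with probability $\kappa/n_2$ otherwise. Thus $E(\xi\mid S)=(1-\kappa/v)\chi$, and $1-\kappa/v\ge\theta$. Since $\chi$ has mean zero, $EF(z\chi)$ is nondecreasing in $z\ge0$. Jensen's inequality therefore gives

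$$E\,e^{\ell\theta D}\le EF(\theta\chi)\le EF(\xi).$$

Fix all coordinates except the $i$-th, and regard $M$ and $F$ as functions of that coordinate $z$. For some $\rho=\rho(z)\in[0,1]$,

$$M'=\rho-w,\qquad M''=b\rho(1-\rho),\qquad M'''=b(1-2\rho)M''.$$

Since $F''=F(\ell M''+\ell^2M'^2)$, $|M'|\le1$ and $\ell\le b$,

$$|F'''|=F\,\big|\ell M'''+3\ell^2M'M''+\ell^3M'^3\big|\le4bF''.$$

Consequently $e^{-4b|z|}F''(0)\le F''(z)\le e^{4b|z|}F''(0)$. As $e^{4b}=1+\eta$ and $|\xi_i|\le1$, Taylor's theorem gives

$$EF(\xi_i)-F(0)\le\tfrac12(1+\eta)pq\,F''(0).$$

Put $s=(1+\eta)\sqrt{pq}\le5/8$, so that $sE|g_i|^3=s\sqrt{8/\pi}\le1$. By Taylor's theorem, and Jensen's inequality for the probability weight $g_i^2$,

$$\begin{aligned}EF(sg_i)-F(0)&\ge\tfrac12s^2F''(0)\,E\big(g_i^2e^{-4bs|g_i|}\big)\\&\ge\tfrac12s^2F''(0)\,e^{-4b}=\tfrac12(1+\eta)pq\,F''(0).\end{aligned}$$

So replacing $\xi_i$ by $sg_i$ does not decrease the expectation of $F$. Replacing every coordinate in turn, and using $\ell s\sqrt n=\lambda$, we obtain

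$$EF(\xi)\le EF(sg)\le e^{\ell L/b}E\,e^{\lambda G}.$$

With (9) this proves (11), and hence (1) and its refinement. The bounds (2) follow from Markov's inequality, and from (10) as $\lambda\to0$.

To prove (3), realize $S$ as the set of positions of the $n_1$ largest coordinates of $g$, and let $\tau$ be the expected sum of these coordinates. By symmetry $E(g\mid S)=(\tau/v)\chi$, so Jensen's inequality gives

$$\frac\tau vE(D)\le\sqrt n\,E(G)\le\sqrt n\,J_H.$$

Let $\zeta$ be the $n_1$-th largest of $g_2,\dots,g_n$. Then

$$\tau=nE\big(g_11_{\{g_1>\zeta\}}\big)=\frac n{\sqrt{2\pi}}E\,e^{-\zeta^2/2}.$$

If $\Phi$ is the normal distribution function, then

$$4\Phi(z)(1-\Phi(z))=\mathcal P\big(\max(|g_1|,|g_2|)>|z|\big)\le\mathcal P(g_1^2+g_2^2>z^2)=e^{-z^2/2}.$$

The variable $1-\Phi(\zeta)$ has the beta law with parameters $n_1$ and $n_2$. Hence

$$\tau\ge\frac{4n}{\sqrt{2\pi}}\cdot\frac{n_1n_2}{n(n+1)}=\sqrt{\frac8\pi}\,\frac{nv}{n+1},$$

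and (3) follows. ♦

*Proof of Theorem 0.2.* Interpolate $\varphi$ linearly at finitely many points starting from 0, and continue it as a constant. The result lies below $\varphi$ and has the form

$$\psi(t)=\sum_{j=1}^{j_0}\min(\mu_jt\ln2,\,s_j),\qquad \mu_j,s_j>0,\quad\sum_j\mu_j\le1.$$

Decreasing the $\mu_j$ slightly, we may assume that they are rational and that $\mu_0=1-\sum_{j\ge1}\mu_j$ is positive. Put $s_0=0$.

By dominated convergence, $J_\varphi-J_\psi$ can be made arbitrarily small. Applying (10) to $\varphi-\psi$ gives $R_\psi(\gamma)\le R_\varphi(\gamma+J_\varphi-J_\psi)$. The function $R_\varphi$ is finite and convex, hence continuous. So we can fix $\psi$ with

$$J_\psi\ge J_\varphi-\delta/2,\qquad R_\psi(\gamma)\le R_\varphi(\gamma)+\delta/2.$$

Divide the population into blocks containing the fractions $\mu_0,\dots,\mu_{j_0}$ of the items. For $j\ge1$, let block $j$ consist of equally many copies of each point of $\mathbb F_2^{k_j}$, where $k_j=\lfloor ks_j/\ln2\rfloor$. A member of $\mathcal A$ consists of a fixed half of block 0 together with, in each other block, a set $\{x:y_j\cdot x=1\}$ with $y_j\ne0$.

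A set with $t_j$ items in block $j$ has at most $\prod_{j\ge1}2^{\min(t_j,k_j)}$ different intersections with members of $\mathcal A$. By concavity, $H(t)\le k\psi(t/k)\le k\varphi(t/k)$ for every $N$. Since $L$ does not depend on $N$, the two upper bounds follow from Theorem 0.1 on letting $v\to\infty$ and then $\eta\to0$.

On block $j$, the possible restrictions of $1_A-\frac12\mathbf1$ are pairwise orthogonal, sum to zero, and have squared norm $n\mu_j/4$. By the central limit theorem for sampling without replacement (Hájek, 1960), $D/\sqrt v$ converges in law to the continuous variable

$$\frac12\sum_{j=0}^{j_0}\sqrt{\mu_j}\,M_j.$$

Here the $M_j$ are independent, $M_0$ is standard normal, and for $j\ge1$ the variable $M_j$ is the maximum of $2^{k_j}-1$ independent standard normals. The second moments are bounded, so the means converge too.

As $k\to\infty$, the usual normal tail estimates give $E(M_j)/\sqrt k\to\sqrt{2s_j}$ and

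$$\mathcal P(M_j\ge x\sqrt k)=e^{-k(x^2/2-s_j)+o(k)}\qquad\text{for }x\ge\sqrt{2s_j}.$$

Direct integration gives $J_\psi=\sum_j\sqrt{\mu_js_j/2}$, which proves the lower bound on the mean.

For $\lambda\ge0$ put $\ell_j=\lambda\sqrt{\mu_j}/2$ and $x_j=\max(\ell_j,\sqrt{2s_j})$. Considering the two cases for $x_j$, we find

$$\int_0^1\min\Big(\frac{\ell_j^2}{2u^2},s_j\Big)du=\ell_jx_j-\frac{\ell_j^2}2-\Big(\frac{x_j^2}2-s_j\Big).$$

Sum over $j\geq0$ and write $\gamma(\lambda)=\frac12\sum_j\sqrt{\mu_j}\,x_j$. This gives

$$\sum_j\Big(\frac{x_j^2}2-s_j\Big)=\lambda\gamma(\lambda)-\frac{\lambda^2}8-\Lambda_\psi(\lambda).$$

The function $\gamma(\lambda)$ increases continuously from $J_\psi$ to infinity. Choose $\lambda$ with $\gamma(\lambda)=\gamma$, or $\lambda=0$ if $\gamma<J_\psi$. In either case the last display is at most $R_\psi(\gamma)$. So the event that $M_j\ge x_j\sqrt k$ for all $j$ has probability at least $e^{-kR_\psi(\gamma)-o(k)}$. On this event the limiting variable is at least $\gamma\sqrt k$, which proves the lower bound on the tail. ♦

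*Proof of Theorem 0.3.* Add $n_2$ independent ghost observations, and regard all $n$ observations, in random order, as the population. Given the population, the original sample is a uniformly random subset of size $n_1$. For it, $K_A-E(K_A)$ is $v$ times the difference of the two empirical measures of $A$. Averaging over the ghost observations shows that $v\Delta$ is at most the conditional expectation of $D$ given the original sample.

By Sauer's lemma (Sauer, 1972), the class induces at most $\sum_{i\le d}\binom ti$ subsets of any $t$ points. This number is at most $e^{th_b(d/t)}$ when $t\ge2d$. Hence for every population

$$H(t)\le d\varphi(t/d),\qquad\varphi(s)=\begin{cases}s\ln2,&s\le2,\\ s\ln s-(s-1)\ln(s-1),&s\ge2.\end{cases}\tag{12}$$

The function $\varphi$ is concave and continuously differentiable, with $\varphi''(s)=-1/(s(s-1))$ for $s>2$. Two integrations by parts give

$$\int_0^\infty\frac{\varphi(s)}{s^{3/2}}\,ds=4\int_2^\infty\frac{ds}{\sqrt s\,(s-1)}=8\ln(1+\sqrt2).$$

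Thus $J_\varphi=c_0$ and $J_H\le c_0\sqrt d$.

With $n=3n_1$, inequality (3) gives

$$E(\Delta)\le\frac{3\sqrt3}2\sqrt{\frac\pi8}\Big(1+\frac1{3n_1}\Big)c_0\sqrt{\frac d{n_1}}.$$

For $n_1\ge7$ the coefficient is less than $2.56$. For $n_1\le6$ we have $\Delta\le1<2.6\sqrt{d/n_1}$. This proves the first assertion.

For large $r$, take $n_2=\lceil r\rceil n_1$ and $\eta=r^{-1/4}\sqrt{\ln r}$. Then $v=n_1(1-O(1/r))$ and $L\le L_0=d\ln(en/d)=O(d\ln r)$. By Jensen's inequality, the variable

$$Z'=\frac{v\Delta-6L_0/\eta}{(1+\eta)(\sqrt v+1)}$$

satisfies (1), and hence (2), with $d\varphi(t/d)$ in place of $H(t)$. Also

$$\sqrt{n_1}\,\Delta=(1+O(\eta))Z'+O(\eta\sqrt d),$$

where the $O$ terms are deterministic and have absolute constants. This gives (4).

Since $\varphi(s)\le\ln(es)$ for $s\ge1$, for $\gamma\ge\sqrt d$ we have

$$\int_0^1 d\,\varphi\Big(\frac{2\gamma^2}{u^2d\ln2}\Big)\,du\le d\ln\frac{2e^3\gamma^2}{d\ln2}\le d\ln\frac{58\gamma^2}d.$$

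Markov's inequality with $\lambda=4\gamma$ now gives (5).

For the last assertion, let $P$ be uniform on $[0,1]$, and let $\mathcal A$ consist of the unions of at most $k$ intervals with rational endpoints, so that $d=2k$. Let $W$ be a Brownian motion, and let $W(A)$ be the sum of its increments over the intervals of $A$. The central limit theorem, applied to finite subclasses, gives

$$\liminf_{n_1\to\infty}\sqrt{n_1}\,E(\Delta)\ge E\sup_A\big(W(A)-P(A)W(1)\big)\ge E\sup_AW(A)-1.$$

Fix $a>0$. Wait until $W$ is $a$ above its running minimum, then wait until it is $a$ below its subsequent running maximum, and start afresh. By Lévy's theorem each wait has mean duration $a^2$. By optional stopping the running maximum gains $a$ on average during the second wait. So the cycles are independent and identically distributed with mean length $2a^2$, and each contains an interval over which $W$ rises by $2a$ on average.

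Fix $0<\delta<1$ and choose $a$ with $2ka^2=1-\delta$. By Brownian scaling and the law of large numbers, with probability tending to one as $k\to\infty$, the first $k$ cycles lie in $[0,1]$ and their total rise is $(1+o(1))2ka=(1+o(1))\sqrt{(1-\delta)d}$. The supremum is nonnegative and $\delta$ is arbitrary, so no constant below 1 can hold in (4). ♦
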